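\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{Adaptive Online Learning under Arbitrary Forgetting Curves}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Bombara and Yang (2024) gave a discounted regret bound for online convex optimization on $\R^d$ that adapts to both the gradients and the comparator $u$. Their theorem requires the weights to be products of discount factors, so the only stationary form of forgetting it covers is exponential. We remove this restriction. For \emph{every} nonincreasing forgetting curve, we determine the optimal trade-off between the regret at the origin and the regret at all other comparators, up to logarithmic factors. All log-convex curves, including power laws, admit the ideal rate, which is nearly linear in $\norm{u}$. Sliding and tapered windows force a polynomial penalty, whose exponent we identify.

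We also give a horizon-free algorithm for a class of weights that contains all products of discount factors and all log-convex curves. Its guarantee includes the theorem of Zhang, Bombara and Yang as a special case, and a variant replaces their iterate-dependent term by an explicit penalty.
\end{abstract}

\section{Introduction}

A learner in a changing environment is usually judged by a weighted record of its losses, in which recent rounds count most. The weights express what the application is willing to forget. A monitoring system may look at exactly the last thousand rounds, while a recommender may care about the last hour, the last month and the last year together. Neither kind of memory is described by a discount factor.

Such a learner often starts from a trusted prior, for example a pretrained model. We would like its record never to be much worse than that of the prior, and also to be competitive with good models arbitrarily far from the prior. Zhang, Bombara and Yang \cite{zby} showed how to reconcile these goals under discounting. Their proof rescales the gradients so that the problem becomes an undiscounted one, which is possible only for weights of product form.

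This paper asks what can be achieved for other weights. The answer depends on their shape, for the following reason.
\begin{quote}
A learner can afford to leave its prior only if its earlier gains will be remembered for as long as the losses it is about to risk.
\end{quote}
We turn this observation into an algorithm and a matching lower bound.

\subsection{Contribution}

We strengthen the main theorem of \cite{zby} in three steps.
\begin{itemize}
\item Theorem~\ref{thm:renewal} extends it from products of discount factors to \emph{renewal weights}. As in \cite{zby}, only convexity is assumed and the horizon does not appear. On product weights we recover their bound with explicit constants. We also obtain a bound with no dependence on the iterates, which \cite{zby} does not provide.
\item Theorem~\ref{thm:ladder} covers arbitrary weights that favor recent rounds, still without a bound on the gradients or the comparator. For log-convex curves it gives a gradient-adaptive bound of the optimal order, up to logarithms.
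\item Our main result, Theorem~\ref{thm:main}, treats every nonincreasing forgetting curve $k$. Suppose gradients have norm at most $G$ and the regret at the origin must stay below $B$. Then the optimal regret at $u$ is
\[
G\norm{u}\cdot\Gamma_k\Big(\frac{B}{G\norm{u}}\Big)
\]
up to logarithmic factors and an additive $B$, where $\Gamma_k$ is the explicit functional in Eq.\eqref{eq:gamma}. One algorithm attains this for all $u$ simultaneously. Table~\ref{tab:rates} lists examples.
\end{itemize}

\subsection{Related work}

\paragraph{Discounting} General discount sequences were studied for expert advice in \cite{cbl}. Following \cite{zby}, unknown discount factors were treated on bounded domains in \cite{yyz25}, and discounting was applied to dynamic regret in \cite{xie}. The closest recent result is \cite{yyz26}. It writes the regret under any nonincreasing curve as an average of regrets on suffixes, so that strongly adaptive algorithms \cite{daniely} apply. We use the same decomposition. The bounds of \cite{yyz26} require a bounded domain, and for convex losses they charge its diameter to every comparator, including the prior.

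\paragraph{Adaptivity} The algorithm of \cite{zby} is built on \cite{zycp}. If neither the gradient scale nor $\norm{u}$ is known, some additional penalty is unavoidable \cite{boahen}. Gradient clipping \cite{clip} leads to a term involving the iterates. An extra quadratic regularizer leads to an explicit penalty \cite{cm}; see \cite{zhao,conic} for later developments. These results concern unweighted regret. We borrow both devices, and our regularizers in Section~\ref{sec:renewal} resemble those of \cite{jc}.

\paragraph{Loss versus regret} The trade-off between regret to a default and regret to other comparators goes back to \cite{evendar}. Kapralov and Panigrahy \cite{kp} studied it with forgetting and recognized the advantage of exponential weights over hard windows. Jacobsen and Cutkosky \cite{jc} argued informally that strong adaptivity is unattainable on unbounded domains. So the qualitative difficulty of windows is known. To our knowledge, the positive result for all log-convex curves and the characterization for general curves are new.

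\subsection{Notation}

We write $\norm{\cdot}$ or $\norm{\cdot}_2$ for the Euclidean norm, $\norm{\cdot}_1$ for the $\ell_1$ norm, and $[s:e]=\{s,\dots,e\}$. The letter $C\ge1$ denotes an absolute constant that may change between statements. A positive sequence $k$ is \emph{log-convex} if $k_i^2\le k_{i-1}k_{i+1}$ for all $i\geq 1$ in its range.

\section{Adaptivity beyond discount factors}\label{sec:upper}

\paragraph{Setting} In round $t$ the learner predicts $x_t\in\R^d$, the environment chooses a convex loss $l_t$, and the learner observes $g_t\in\partial l_t(x_t)$. The prior is the origin. Given weights $a_{T,t}\ge0$ for $t\le T$, with $a_{T,T}=1$, define
\[
\reg_T(u)=\sum_{t=1}^Ta_{T,t}\,[l_t(x_t)-l_t(u)],\qquad
V_T=\sum_{t=1}^Ta_{T,t}^2\norm{g_t}^2,\qquad G_T=\max_{t\le T}a_{T,t}\norm{g_t}.
\]
The weights are part of the problem description, and guarantees must hold at every evaluation time $T$. A \emph{forgetting curve} is a sequence $1=k_0\ge k_1\ge\dots\ge0$. It defines the weights $a_{T,t}=k_{T-t}$.

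\subsection{Preliminary}

The main theorem of \cite{zby} concerns \emph{product weights} $a_{T,t}=\prod_{i=t}^{T-1}\lambda_i$ with $\lambda_i>0$. For a hyperparameter $\eps>0$, in the regime of large $V_T$ and $\norm{u}\gg\eps$, it states that
\begin{equation}\label{eq:zby}
\reg_T(u)\le O\Big(\norm{u}\sqrt{V_T\log(\norm{u}/\eps)}+\norm{u}G_T\log(\norm{u}/\eps)\Big)+G_T\max_{t\le T}\norm{x_t}.
\end{equation}
At $u=0$, the first term is replaced by $O(\eps\sqrt{V_T})$.

One could try to reach another curve $k$ by summing Eq.\eqref{eq:zby} over evaluation times with a constant $\lambda$. The coefficients are $k_i-\lambda k_{i-1}$, and they must be nonnegative. For $k_i=(1+i)^{-1/2}$ this forces $\lambda\le2^{-1/2}$, and for unit gradients the resulting bound is of order at least $\norm{u}\sqrt T$. Always predicting $0$ does as well. We will see that the optimal dependence on the horizon for this curve is polylogarithmic.

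\subsection{Renewal weights}\label{sec:renewal}

We call the weights \emph{renewal weights} if there are $b_{t,s}\ge0$ such that
\begin{equation}\label{eq:renewal}
a_{t,i}=\sum_{s=i}^{t-1}b_{t,s}\,a_{s,i}\qquad\text{for all }i<t.
\end{equation}
They are \emph{substochastic} if also $\sum_{s<t}b_{t,s}\le1$ for all $t$. Product weights are the case in which $b_{t,t-1}=\lambda_{t-1}$ is the only nonzero coefficient in round $t$.

Further examples come from a theorem of Kaluza \cite{kaluza}: if $k$ is log-convex and $k_0=1$, then there are $b_j\ge0$ with $k_n=\sum_{j=1}^nb_jk_{n-j}$ for all $n\ge1$. If $k$ is also nonincreasing, this identity forces $\sum_{j\le n}b_j\le1$. Hence all log-convex forgetting curves give substochastic renewal weights. These include power laws and all mixtures of exponential curves. A related positivity property of kernels is used for Volterra equations in \cite{alfonsi}.

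For any sequence $z$, write $\bar z_t=\sum_{s<t}b_{t,s}z_s$. Eq.\eqref{eq:renewal} implies
\begin{equation}\label{eq:recursion}
z_t=\sum_{i\le t}a_{t,i}y_i\ \text{ for all }t\quad\Longleftrightarrow\quad z_t=\bar z_t+y_t\ \text{ for all }t.
\end{equation}
Thus the regret carried into round $t$ is a nonnegative combination of earlier regrets. A regret bound survives this operation if it is \emph{linear} in the statistics it depends on. We therefore run Follow the Regularized Leader with a linear combination of two fixed functions,
\[
\alpha(r)=6\eps+6\int_0^r\sqrt{\log(1+z/\eps)}\,dz,\qquad \beta(r)=4\int_0^r\log(1+z/\eps)\,dz.
\]

\begin{algorithm}[ht]
\caption{Learner for renewal weights.\label{alg:renewal}}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$ and $\gamma\ge0$.
\FOR{$t=1,2,\dots$}
\STATE If $\bar\sigma_t=0$, predict $x_t=0$. Otherwise predict the minimizer $x_t$ of
\[
\inner{\bar\theta_t}{x}+\bar\sigma_t\,\alpha(\norm{x})+\bar\nu_t\,\beta(\norm{x})+\tfrac\gamma2\norm{x}^2.
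\]
\STATE Observe $g_t$, and let $\hat g_t$ be its projection onto the ball of radius $\bar\nu_t$.
\STATE Let $\tilde g_t=\hat g_t$ if $\gamma=0$, and $\tilde g_t=g_t$ if $\gamma>0$.
\STATE Set $\theta_t=\bar\theta_t+\tilde g_t$, \ $\sigma_t=(\bar\sigma_t^2+\norm{g_t}^2)^{1/2}$ and $\nu_t=\max(\bar\nu_t,\norm{g_t})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:renewal}
Consider renewal weights, assumed substochastic if $\gamma>0$. For all $T$, all convex losses and all $u\in\R^d$, Algorithm~\ref{alg:renewal} satisfies
\[
\reg_T(u)\le6\sigma_T\Big(\eps+\norm{u}\sqrt{\log(1+\norm{u}/\eps)}\Big)+4\nu_T\norm{u}\log(1+\norm{u}/\eps)+X_T,
\]
where
\[
X_T=\nu_T\Big(\norm{u}+\max_{t\le T}\norm{x_t}\Big)\ \text{ if }\gamma=0,\qquad
X_T=\frac\gamma2\norm{u}^2+\frac{\nu_T}{2\gamma}\max_{t\le T}\norm{g_t}\ \text{ if }\gamma>0.
\]
For product weights, $\sigma_T^2=V_T$ and $\nu_T=G_T$. For substochastic weights, $\sigma_T^2\le\sum_ta_{T,t}\norm{g_t}^2$ and $\nu_T\le\max_{t\le T}\norm{g_t}$.
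\end{theorem}

The proof is in Appendix~\ref{app:renewal}. We compare the statement with Eq.\eqref{eq:zby}.
\begin{itemize}
\item Product weights and $\gamma=0$ give Eq.\eqref{eq:zby}. In this case $x_t$ does not depend on $\lambda_{t-1}$, so that factor may be revealed after the prediction, as in \cite{zby}.
\item With $\gamma>0$, the bound depends only on the gradients and the comparator. This does not follow by rescaling the undiscounted bound of \cite{cm}, because a penalty quadratic in the gradients would be inflated by a factor of order $\lambda^{-T}$.
\item For slowly decaying curves, the bound on $\sigma_T^2$ involves $a_{T,t}$ where one would hope for $a_{T,t}^2$. The next algorithm closes this gap in the worst case, at the price of logarithms of the horizon.
\end{itemize}

\subsection{Monotone weights}\label{sec:ladder}

Now fix a horizon $N\ge2$ and let $K=\lceil\log_2N\rceil$. We assume only that $a_{T,1}\le\dots\le a_{T,T}=1$ for each $T\le N$, and that these weights are known in advance.

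We clip the gradients as in \cite{clip}. Start from any $h_1\ge0$, put $h_{t+1}=\max(h_t,\norm{g_t})$, and let $\hat g_t$ be the projection of $g_t$ onto the ball of radius $h_t$. The choice $h_1=0$ requires no knowledge of the losses. If a gradient bound $G$ is known, then $h_1=G$ makes the clipping inactive.

\paragraph{Overview of the algorithm} We maintain a ladder of learners, in which level $j$ plays on a ball of radius proportional to $2^j$. Level $j+1$ may play only if the gains of level $j$ cover its possible losses \emph{at every future evaluation time}. This extends the reward doubling idea of \cite{streeter}. One ladder runs on each dyadic block of rounds \cite{daniely}, and their predictions are added \cite{combine}.

\subsubsection{The cost of covering losses}

A \emph{row} is either one of the vectors $(a_{T,t})_{t\le T}$ with $T\le N$, or the all-ones vector $\mathbf 1$ of length $N$. For a row $a$ and an interval $[s:e]$ in its index range, define the \emph{risk}
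\[
\rho(a,[s:e])=\Big(\sum_{t=s}^{e-1}a_t^2\norm{\hat g_t}^2\Big)^{1/2}+a_eh_e.
\]
It is known before round $e$, and it cannot decrease when the interval is enlarged. For $\delta\ge0$, call the pair $(a,[s:e])$ \emph{$\delta$-negligible} if
\[
\rho(a,[s:e])\le\delta\quad\text{and}\quad a_s\le a_e/2.
\]
The \emph{premium} $P_\delta([s:e])$ is the minimum of $\sum_{t=s}^ep_t$ over $p\ge0$ subject to
\begin{equation}\label{eq:lp}
\sum_{t=s}^\tau a_tp_t\ge\rho(a,[s:\tau])\quad\text{for all $\tau\in[s:e]$ and all pairs $(a,[s:\tau])$ that are not $\delta$-negligible.}
\end{equation}
Every pair in Eq.\eqref{eq:lp} has $a_\tau>0$. We can therefore define the \emph{lazy payments} online: $p_\tau$ is the least nonnegative number that satisfies the constraints for $\tau$, given $p_s,\dots,p_{\tau-1}$. Lemma~\ref{lem:lazy} shows that they attain the minimum. Our regret bound is expressed through
\[
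\Lambda_T(\delta)=\max_{[s:e]\subset[1:T]}a_{T,s}\,P_\delta([s:e]),
\]
which is nonincreasing in $\delta$.

\subsubsection{The combined algorithm}

Lemma~\ref{lem:ball} constructs a learner $\mathcal B$ on the unit ball whose weighted regret on any interval is at most $\kappa$ times the risk. We set
\[
\kappa=(K+2)\big(8\log(2N(K+1))+6\big),\quad c=4\kappa+1,\quad\eps_0=\frac{\eps}{4N\kappa},\quad\delta_j=\frac{B}{c(K+3)^2(j+1)^22^j\eps_0}.
\]
A \emph{block} is an interval $[i2^n+1:(i+1)2^n]\subset[1:2^K]$ with integers $i,n\ge0$. There are fewer than $4N$ blocks.

\begin{algorithm}[ht]
\caption{Learner for monotone weights.\label{alg:ladder}}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$, $B\ge0$ and $h_1\ge0$.
\STATE For each block $Q$, with first round $s$, and each level $j\ge0$, start a copy of $\mathcal B$ in round $s$, with predictions $w_t^{Q,j}$. Let $p_t^{Q,j}$ be the lazy payments from $s$ with $\delta=\delta_j$. Set the balance $D^{Q,j}_{s-1}=0$.
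\FOR{$t=1,\dots,N$}
\STATE For each $Q\ni t$, the level that \emph{plays} is $j_t(Q)=\min\{j: D_{t-1}^{Q,j}\le c\,p_t^{Q,j}\}$.
\STATE Predict $x_t=\eps_0\sum_{Q\ni t}2^{j_t(Q)}w_t^{Q,j_t(Q)}$ and observe $g_t$.
\STATE For each $Q\ni t$ and each $j$, feed copy $(Q,j)$ the vector $z_t^{Q,j}$, equal to $\hat g_t$ if $j=j_t(Q)$ and to $0$ otherwise.
\STATE Set $r_t^{Q,j}=-\inner{z_t^{Q,j}}{w_t^{Q,j}}$ and $D_t^{Q,j}=D_{t-1}^{Q,j}+r_t^{Q,j}-c\,p_t^{Q,j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A level that has never played has a nonpositive balance. Hence $j_t(Q)$ exists and is less than $N$, and the algorithm runs in time polynomial in $N$ and $d$.

\begin{theorem}\label{thm:ladder}
For all $T\le N$, all convex losses and all $u\in\R^d$, Algorithm~\ref{alg:ladder} satisfies
\[
\reg_T(u)\le\eps\big(\sqrt{V_T}+h_T\big)+B+CL^5\norm{u}\,\Lambda_T\Big(\frac{B}{CL^6\norm{u}}\Big)+(h_{T+1}-h_1)\Big(\norm{u}+\max_{t\le T}\norm{x_t}\Big),
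\]
where $L=\log(N(2+\norm{u}/\eps))$. At $u=0$, the third term is read as $0$.
\end{theorem}

The proof is in Appendix~\ref{app:ladder}. The last term is the counterpart of the iterate term in Eq.\eqref{eq:zby}, and it vanishes when $h_1$ bounds the gradients. For log-convex curves we can take $B=0$.

\begin{proposition}\label{prop:logconvex}
For every log-convex forgetting curve, $\Lambda_T(0)\le\max_{t\le T}\sqrt{V_t}+h_T$.
\end{proposition}

For example, take $k_i=(1+i)^{-1/2}$ and $\norm{g_t}\le h_1=1$. The regret is then at most $\eps+\norm{u}$ times a polylogarithmic factor, although the total weight of the losses is of order $\sqrt T$.

\section{The price of a forgetting curve}\label{sec:price}

We now show that Algorithm~\ref{alg:ladder} is optimal up to logarithms for every curve $k=(k_0,\dots,k_{N-1})$.

\subsection{Preliminary}

For $m\ge0$, $n\ge1$ and $m+n\le N$, let $k^{m,n}=(k_m,\dots,k_{m+n-1})$ and $M_n=k_0+\dots+k_{n-1}$. For $\delta>0$, call $(m,n)$ \emph{$\delta$-admissible} if $m=0$ or $\norm{k^{m,n}}_2\ge\delta$. Define
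\begin{equation}\label{eq:gamma}
\Gamma_k(\delta)=\max_{(m,n)\ \delta\text{-admissible}}\ M_n\,\frac{\norm{k^{m,n}}_2}{\norm{k^{m,n}}_1}.
\end{equation}
The choice $(m,n)=(0,N)$ gives $\Gamma_k(\delta)\ge\norm{k}_2$, which is the value of $\sqrt{V_N}$ for unit gradients.

For intuition, suppose the negative gradients are random signs with mean $\mu$ for $n$ rounds, and the learner bets one unit on this trend. After $m$ further rounds, its record contains a gain of $\mu\norm{k^{m,n}}_1$ and noise of size $\norm{k^{m,n}}_2$. If the noise exceeds both the gain and the permitted loss $\delta$, the bet is unaffordable. Declining it costs regret $\mu M_n$.

\subsection{Main result}

\begin{theorem}[Main result]\label{thm:main}
Fix a forgetting curve $k$, a horizon $N\ge2$, a dimension $d\ge1$ and $G,B>0$. Consider convex losses with $\norm{g_t}\le G$.
\begin{enumerate}
\item[(i)] There is an algorithm such that, for all $T\le N$, we have $\reg_T(0)\le B$ and
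\[
\reg_T(u)\le B+C\log^{12}\!\Big(N\Big(2+\frac{G\norm{u}}B\Big)\Big)\,G\norm{u}\,\Gamma_k\Big(\frac B{G\norm{u}}\Big)\qquad\text{for all }u\ne0.
\]
\item[(ii)] Suppose an algorithm guarantees $\reg_T(0)\le B$ for all $T\le N$. Then for every $U>0$ there are linear losses, a time $T\le N$ and a comparator with $\norm{u}=U$ such that
\[
\reg_T(u)\ge C^{-1}GU\,\Gamma_k\Big(\frac B{GU}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. Part (ii) is stated for deterministic algorithms. It extends to the expected regret of randomized algorithms by passing to their mean predictions.

In particular, for $B\le G\norm{u}\norm{k}_2$, the rate $G\norm{u}\norm{k}_2$ suggested by Eq.\eqref{eq:zby} is attainable up to logarithms exactly when $\Gamma_k(B/(G\norm u))$ is within logarithmic factors of $\norm{k}_2$. The next proposition evaluates $\Gamma_k$ in two cases.

\begin{proposition}\label{prop:examples}
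If $k$ is log-convex, then $\Gamma_k(\delta)=\norm{k}_2$ for all $\delta>0$.

Next, fix $\zeta\ge0$ and a positive integer $H\le N/2$. Let $k_i=(1-i/H)^\zeta$ for $i<H$, and $k_i=0$ otherwise. Then for $1\le r\le H^{\zeta+1/2}$,
\[
\Gamma_k(\sqrt H/r)=\Theta\big(\sqrt H\,r^{1/(2\zeta+1)}\big),
\]
with constants depending only on $\zeta$.
\end{proposition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
\textit{Forgetting curve}&\textit{Optimal regret, up to logarithms}\\
\hline
Exponential (the case of \cite{zby})&$G\norm{u}\norm{k}_2$\\
Any log-convex curve&$G\norm{u}\norm{k}_2$\\
Power law $(1+i)^{-\zeta}$&$G\norm{u}N^{\max(1/2-\zeta,\,0)}$\\
Tapered window $(1-i/H)^\zeta$, $i<H$&$G\norm{u}\sqrt H\,(\norm{u}/\eps)^{1/(2\zeta+1)}$\\
Sliding window of length $H$ ($\zeta=0$)&$G\norm{u}^2\sqrt H/\eps$\\
\hline
\end{tabular}
\caption{Rates for $B=\eps G\norm{k}_2$ and $\norm{u}\ge\eps$. The last two rows assume $N\ge2H$ and $\norm{u}/\eps\le H^{\zeta+1/2}$.\label{tab:rates}}
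\end{table}

\section{Conclusion}

Comparator adaptivity extends from discount factors to all log-convex forgetting curves, and $\Gamma_k$ measures its cost for every other curve. Several questions remain. We have not optimized the logarithms in Theorem~\ref{thm:main}, and Algorithm~\ref{alg:ladder} is far more expensive than the algorithm of \cite{zby}. Our lower bound covers forgetting curves only, so we do not know whether Theorem~\ref{thm:ladder} is tight for all monotone weights.

\newpage
\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{app:upper} analyzes the two algorithms, and Appendix~\ref{app:price} proves the results on $\Gamma_k$. All upper bounds start from $l_t(x_t)-l_t(u)\le\inner{g_t}{x_t-u}$.

\section{Detail of Section~\ref{sec:upper}}\label{app:upper}

\subsection{Analysis for renewal weights}\label{app:renewal}

For $f\in\{\alpha,\beta\}$, the function $f(\norm{\cdot})$ is convex, and it is differentiable because $f'(0)=0$. Let $D_f(u,x)$ be its Bregman divergence, with the gradient taken at $x$.

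\begin{lemma}\label{lem:step}
If $\norm{g}\le\nu\le\sigma$, then for all $x,u\in\R^d$,
\[
\inner g{x-u}\le\sigma D_\alpha(u,x)+\nu D_\beta(u,x)+\Big(\sqrt{\sigma^2+\norm g^2}-\sigma\Big)\alpha(\norm u).
\]
\end{lemma}

\begin{proof}
By scaling, take $\eps=1$. The three terms on the right are nonnegative, so we may assume $g\ne0$ and $y=\norm{x-u}>0$. Let $r=\norm u$ and $R=\max(\norm x,r)$. The second derivatives
\[
\alpha''(z)=\frac3{(1+z)\sqrt{\log(1+z)}},\qquad\beta''(z)=\frac4{1+z}
\]
are decreasing. So $f(z)-f''(R)z^2/2$ is convex and nondecreasing on $[0,R]$, and its composition with the norm is convex on the ball of radius $R$. This gives $D_f(u,x)\ge f''(R)y^2/2$.

\textbf{Case 1: $y\ge(1+R)/2$.} Then $\nu D_\beta(u,x)\ge2\nu y^2/(1+R)\ge\norm gy$.

\textbf{Case 2: $y<(1+R)/2$.} Since $r\ge R-y$, we have $1+R\le2+2r$. We claim that
\[
\alpha(r)\ge(1+r)\sqrt{\log(2+2r)}.
\]
For $r\le1$ this follows from $\alpha\ge6$. For $r\ge1$, concavity of $\alpha'$ gives $\alpha(r)\ge3r\sqrt{\log(1+r)}$, while the right side is at most $2\sqrt2\,r\sqrt{\log(1+r)}$. It follows that $\alpha''(R)\alpha(r)\ge3/2$.

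Moreover, $\sqrt{\sigma^2+\norm g^2}-\sigma\ge\norm g^2/(3\sigma)$. By the AM--GM inequality, the first and third terms in the lemma sum to at least $2\norm gy\sqrt{\alpha''(R)\alpha(r)/6}\ge\norm gy$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renewal}]
By induction, $\nu_t\le\sigma_t$, and $\sigma_t=0$ implies $\theta_t=0$. The same holds for the barred quantities. Put $\Delta_t=\nu_t-\bar\nu_t=\norm{g_t-\hat g_t}$. By Eq.\eqref{eq:recursion},
\begin{equation}\label{eq:jumps}
\sum_{t\le T}a_{T,t}\Delta_t=\nu_T.
\end{equation}
Let $R_t(u)=\sum_{i\le t}a_{t,i}\inner{\tilde g_i}{x_i-u}$ and $E_t=\sum_{i\le t}a_{t,i}e_i$, where $e_i=\Delta_i^2/(2\gamma)$ if $\gamma>0$ and $e_i=0$ otherwise. We prove by induction that for all $u$,
\begin{equation}\label{eq:invariant}
R_t(u)\le\sigma_t\alpha(\norm u)+\nu_t\beta(\norm u)+\tfrac\gamma2\norm u^2+E_t.
\end{equation}

Multiply the inequalities for $s<t$ by $b_{t,s}$ and add them; for $t=1$ the sum is empty. Since $\gamma\sum_sb_{t,s}\le\gamma$, the function
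\[
F(u)=\bar\sigma_t\alpha(\norm u)+\bar\nu_t\beta(\norm u)+\tfrac\gamma2\norm u^2+\bar E_t-\bar R_t(u)
\]
is nonnegative. Up to a constant, $F$ is the objective in Algorithm~\ref{alg:renewal}. If $\bar\sigma_t>0$, it grows superlinearly and so has a minimizer. If $\bar\sigma_t=0$, then $\bar\theta_t=0$ and the origin is a minimizer. In both cases $\nabla F(x_t)=0$ and $F(x_t)\ge0$, whence
\[
F(u)\ge\bar\sigma_tD_\alpha(u,x_t)+\bar\nu_tD_\beta(u,x_t)+\tfrac\gamma2\norm{u-x_t}^2.
\]
Apply Lemma~\ref{lem:step} to $\hat g_t$, and use $\inner{\tilde g_t-\hat g_t}{x_t-u}\le\frac\gamma2\norm{x_t-u}^2+e_t$. This yields
\[
\inner{\tilde g_t}{x_t-u}\le F(u)+(\sigma_t-\bar\sigma_t)\alpha(\norm u)+e_t.
\]
Adding $\bar R_t(u)$ and using Eq.\eqref{eq:recursion} and $\bar\nu_t\le\nu_t$ proves Eq.\eqref{eq:invariant}.

If $\gamma>0$, then $\tilde g_t=g_t$, and Eq.\eqref{eq:jumps} gives $E_T\le\nu_T\max_t\norm{g_t}/(2\gamma)$. If $\gamma=0$, then by Eq.\eqref{eq:jumps}, replacing $\tilde g_t$ by $g_t$ adds at most $\nu_T(\norm u+\max_t\norm{x_t})$. Bounding the integrands in $\alpha$ and $\beta$ by their values at $\norm u$ gives the regret bound.

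For product weights, $\sigma_t^2$ and $\nu_t$ obey the same recursions as $V_t$ and $G_t$. For substochastic weights, we have $(\bar\sigma_t)^2\le\sum_sb_{t,s}\sigma_s^2$ by Cauchy--Schwarz, and $\bar\nu_t\le\max_{s<t}\nu_s$. The last two claims follow by induction.
\end{proof}

\subsection{Analysis for monotone weights}\label{app:ladder}

We repeatedly use the following form of summation by parts. For a row $a$ and any sequence $y$,
\begin{equation}\label{eq:abel}
\sum_{t=s}^ea_ty_t=\int_0^{a_e}\Big(\sum_{t\in[s:e]:\ a_t>\omega}y_t\Big)d\omega.
\end{equation}
For $\omega<a_e$, the inner sum ranges over a nonempty suffix of $[s:e]$.

\begin{lemma}\label{lem:lazy}
The lazy payments from $s$ satisfy $\sum_{t=s}^ep_t=P_\delta([s:e])$ for every $e\in[s:N]$.
\end{lemma}

\begin{proof}
They are feasible by construction. Let $p'$ be feasible, and suppose there is a first $\tau\le e$ with $\sum_{t=s}^\tau(p_t-p'_t)>0$. Then all suffix sums of $p-p'$ on $[s:\tau]$ are positive. In particular $p_\tau>0$, so $p$ satisfies some constraint $(a,[s:\tau])$ with equality. By Eq.\eqref{eq:abel}, $\sum_{t=s}^\tau a_t(p_t-p'_t)>0$. Hence $p'$ violates that constraint, a contradiction.
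\end{proof}

\begin{lemma}\label{lem:negligible}
Fix a row $a$. If $I_0,I_1,\dots$ are disjoint intervals and each $(a,I_i)$ is $\delta$-negligible, then $\sum_i\rho(a,I_i)\le(K+3)\delta$.
\end{lemma}

\begin{proof}
Order the intervals $I_i=[s_i:e_i]$ from latest to earliest. Then $a_{e_{i+1}}\le a_{s_i}\le a_{e_i}/2$, $h_{e_i}\le h_{e_0}$ and $a_{e_0}h_{e_0}\le\delta$. Therefore
\[
\rho(a,I_i)\le(1+\sqrt N)a_{e_i}h_{e_i}\le2^{K+1-i}\delta.
\]
Use this bound for $i\ge K+1$, and the bound $\delta$ for $i\le K$.
\end{proof}

The next lemma is a variant of known second-order interval regret bounds \cite{cut20}. We prove the version we need with the aggregation rule of \cite{gaillard}.

\begin{lemma}\label{lem:ball}
There is a learner $\mathcal B$, with predictions $\norm{w_t}\le1$, that has the following property. If its inputs satisfy $\norm{z_t}\le\norm{\hat g_t}$, then for every row $a$ and every interval $I$ in the range of $a$ on which $\mathcal B$ runs,
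\[
\sum_{t\in I}a_t\inner{z_t}{w_t}+\Big\lVert\sum_{t\in I}a_tz_t\Big\rVert\le\kappa\,\rho(a,I).
\]
\end{lemma}

\begin{proof}
In each round $s$ with $h_s>0$, create experts with rates $\eta=2^{-i}/(4h_s)$ for $0\le i\le2K+1$. Each expert starts with mass $m=1$. It runs projected gradient descent on the unit ball, from the origin and with step $\eta$, producing iterates $y_t$. It is awake as long as $\eta h_t\le1/4$.

Let $w_t$ be the average of the awake iterates with weights proportional to $\eta m$, or $0$ if no expert is awake. After the round, multiply the mass of each awake expert by $1+\eta\inner{z_t}{w_t-y_t}\in[1/2,3/2]$. By the choice of $w_t$, this update preserves the total mass. So the logarithm of any mass is at most $\ell=\log(2N(K+1))$.

Fix $I=[s:e]$ and $\norm v\le1$. Put $h=h_e$ and $V=\sum_{t\in I}\norm{z_t}^2$. We may assume $h>0$. Let $s'$ be the first round of $I$ with $h_{s'}\ge h/N$. The earlier rounds of $I$ contribute at most $2h$ to the regret against $v$. Since $h_{s'}\le h+\sqrt V\le2N^2h_{s'}$, some expert created in round $s'$ has
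\[
\frac1{8(h+\sqrt V)}\le\eta\le\frac1{4(h+\sqrt V)}.
\]
This expert stays awake through round $e$. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, our regret to it on $[s':e]$ is at most $\ell/\eta+4\eta V$. Its own regret to $v$ is at most $1/(2\eta)+\eta V/2$. Altogether,
\[
\sum_{t\in I}\inner{z_t}{w_t-v}\le(8\ell+6)(h+\sqrt V).
\]

Apply this bound to each suffix in Eq.\eqref{eq:abel}. On the suffix $\{a_t>\omega\}$, the quantity $\sqrt V$ is at most $\min(h\sqrt N,\rho(a,I)/\omega)$. Splitting the integral at $\omega=a_e/\sqrt N$ gives
\[
\sum_{t\in I}a_t\inner{z_t}{w_t-v}\le(8\ell+6)\big(2a_eh+\tfrac12\rho(a,I)\log N\big)\le\kappa\rho(a,I).
\]
Maximizing over $v$ finishes the proof.
\end{proof}

Now fix $T\le N$ and the row $a=(a_{T,t})_{t\le T}$. Consider a block $Q$ with first round $s\le T$, and drop the superscript $Q$. Define
\[
W_j=\sum_{t\in Q,\,t\le T}a_tr_t^j,\qquad S_j=\sum_{t\in Q,\,t\le T}a_tz_t^j.
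\]
Let $\tau_j$ be the last round of $Q\cap[1:T]$ in which level $j$ plays, and let $\rho_j=\rho(a,[s:\tau_j])$. For $j\ge1$, let $\rho_j'=\rho_j$ if $(a,[s:\tau_j])$ is $\delta_{j-1}$-negligible, and $\rho'_j=0$ otherwise. If level $j$ does not play by time $T$, set $\rho_j=\rho'_j=0$.

\begin{lemma}\label{lem:block}
We have
\begin{equation}\label{eq:wealth}
\sum_{j\ge0}2^jW_j\ge\sum_{j\ge0}2^{j-1}\norm{S_j}-\kappa\rho_0-\frac c2\sum_{j\ge0}2^j\rho'_{j+1}.
\end{equation}
If moreover $Q=[s:e]\subset[1:T]$, then for every $j$,
\begin{equation}\label{eq:level}
\norm{S_j}\le14\kappa\,a_e\,P_{\delta_j}(Q).
\end{equation}
\end{lemma}

\begin{proof}
First, $D_t^j\le h_t$ always holds. Indeed, if level $j$ plays in round $t$, then $D_t^j\le r_t^j\le h_t$. Otherwise $D_t^j\le D_{t-1}^j$.

Lemma~\ref{lem:ball} on $[s:\tau_j]$ gives
\begin{equation}\label{eq:first}
W_j\ge\norm{S_j}-\kappa\rho_j,
\end{equation}
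which is trivial if level $j$ does not play. We claim also that
\begin{equation}\label{eq:second}
W_j\ge4\kappa\rho_{j+1}-c\rho'_{j+1}-\kappa\rho_j.
\end{equation}
If level $j+1$ does not play, this follows from Eq.\eqref{eq:first}. Otherwise let $\tau=\tau_{j+1}$. Level $j$ was passed over in round $\tau$, so $D_\tau^j=D_{\tau-1}^j-cp_\tau^j>0$. Every suffix sum of $r^j-cp^j$ on $[s:\tau]$ has the form $D_\tau^j-D_{t-1}^j$, and is therefore at least $-h_\tau$. By Eq.\eqref{eq:abel} and Eq.\eqref{eq:lp},
\[
\sum_{t=s}^\tau a_tr_t^j\ge c\sum_{t=s}^\tau a_tp_t^j-a_\tau h_\tau\ge c(\rho_{j+1}-\rho'_{j+1})-\rho_{j+1}.
\]
If level $j$ plays again by time $T$, Lemma~\ref{lem:ball} on $[\tau+1:\tau_j]$ shows that the rest of $W_j$ is at least $-\kappa\rho_j$. If it does not, the rest is zero. Since $c-1=4\kappa$, this proves Eq.\eqref{eq:second}.

Average Eq.\eqref{eq:first} and Eq.\eqref{eq:second}, multiply by $2^j$, and sum over $j$. Only finitely many terms are nonzero, and the terms $\kappa(2^{j+1}\rho_{j+1}-2^j\rho_j)$ telescope. This gives Eq.\eqref{eq:wealth}.

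For the second statement, put $P=P_{\delta_j}(Q)$. No pair with the row $\mathbf 1$ is negligible, so $P\ge\rho(\mathbf 1,Q)\ge h_e$. For $t\in Q$, Lemma~\ref{lem:ball} with the row $\mathbf 1$ and Lemma~\ref{lem:lazy} give
\[
\Big\lVert\sum_{i=s}^tz_i^j\Big\rVert\le\sum_{i=s}^tr_i^j+\kappa P=D_t^j+c\sum_{i=s}^tp_i^j+\kappa P\le(1+c+\kappa)P\le7\kappa P.
\]
So the suffix sums of $z^j$ on $Q$ have norm at most $14\kappa P$. Now apply Eq.\eqref{eq:abel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
We have $\norm{g_t-\hat g_t}=h_{t+1}-h_t$ and $a_t\le1$. Replacing $g_t$ by $\hat g_t$ therefore costs at most the last term in the theorem.

\textbf{The learner's loss.} By construction,
\[
\sum_{t\le T}a_t\inner{\hat g_t}{x_t}=-\eps_0\sum_Q\sum_j2^jW_j^Q,
\]
where $Q$ ranges over the blocks that meet $[1:T]$. Apply Eq.\eqref{eq:wealth} to each block. Since $\rho_0^Q\le\sqrt{V_T}+h_T$, we have $\eps_0\kappa\sum_Q\rho_0^Q\le\eps(\sqrt{V_T}+h_T)$.

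There are $K+1$ block lengths, and blocks of equal length are disjoint. Lemma~\ref{lem:negligible} therefore gives
\[
\frac{c\eps_0}2\sum_j2^j\sum_Q(\rho^Q_{j+1})'\le\frac{c\eps_0}2\sum_j2^j(K+3)^2\delta_j=\frac B2\sum_{j\ge0}\frac1{(j+1)^2}\le B.
\]
Consequently,
\begin{equation}\label{eq:loss}
\sum_{t\le T}a_t\inner{\hat g_t}{x_t}\le\eps(\sqrt{V_T}+h_T)+B-\eps_0\sum_Q\sum_j2^{j-1}\norm{S_j^Q}.
\end{equation}

\textbf{The comparator's loss.} For $0\le i<K$, the set $\{t\le T:2^{-i-1}<a_t\le2^{-i}\}$ is an interval, and hence a disjoint union of at most $2K$ blocks. Let $\mathcal P$ collect all these blocks. Then $|\mathcal P|\le2K^2$, and $a_e\le2a_s$ for every $[s:e]\in\mathcal P$. The remaining rounds have $a_t\le1/N$. Thus
\[
-\sum_{t\le T}a_t\inner{\hat g_t}u\le h_T\norm u+\norm u\sum_{Q\in\mathcal P}\sum_j\norm{S_j^Q}.
\]

\textbf{Combining the two.} Add this to Eq.\eqref{eq:loss}. The coefficient of $\norm{S_j^Q}$ is positive only if $Q\in\mathcal P$ and $2^j\eps_0<2\norm u$. Such levels satisfy
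\[
j+1\le J:=\lceil\log_2(2+2\norm u/\eps_0)\rceil,\qquad\delta_j\ge\delta:=\frac B{2c(K+3)^2J^2\norm u}.
\]
For these pairs $(Q,j)$, Eq.\eqref{eq:level} gives $\norm{S_j^Q}\le28\kappa\Lambda_T(\delta)$. Their total contribution is at most $56K^2\kappa J\norm u\Lambda_T(\delta)$. The interval $\{T\}$ shows that $h_T\le\Lambda_T(\delta)$. Finally, $K,J=O(L)$ and $\kappa,c=O(L^2)$, which yields the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logconvex}]
A finite log-convex curve can be extended geometrically, so Kaluza's theorem applies. Put $\pi_n=1-\sum_{j=1}^nb_j\ge0$. As formal power series, $(1-\sum_jb_jz^j)\sum_nk_nz^n=1$. Dividing by $1-z$ gives
\begin{equation}\label{eq:equilibrium}
\sum_{i=0}^n\pi_ik_{n-i}=1\qquad\text{for all }n\geq 0.
\end{equation}
Let $\Sigma=\max_{t\le T}\sqrt{V_t}+h_T$. Given $[s:e]\subset[1:T]$, set $p_i=\Sigma\pi_{i-s}$. Then $\sum_{i=s}^tk_{t-i}p_i=\Sigma$ for all $t\in[s:e]$.

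We check that $p$ is feasible. Take a row $a$ and a round $\tau\in[s:e]$ in its range. There are $\omega_t\ge0$ such that
\[
a_i=\sum_{t=i}^\tau\omega_tk_{t-i}\qquad\text{for all }i\le\tau.
\]
For a row of the weights, apply Eq.\eqref{eq:renewal} repeatedly until only rows of index at most $\tau$ remain. For the row $\mathbf 1$, take $\omega_t=\pi_{\tau-t}$ and use Eq.\eqref{eq:equilibrium}. Since $a_\tau=\omega_\tau$, the triangle inequality gives
\[
\rho(a,[s:\tau])\le\sum_{t=s}^\tau\omega_t\sqrt{V_t}+\omega_\tau h_\tau\le\Sigma\sum_{t=s}^\tau\omega_t=\sum_{i=s}^\tau a_ip_i.
\]
So $p$ is feasible, and $k_{T-s}P_0([s:e])\le\sum_{i=s}^ek_{e-i}p_i=\Sigma$.
\end{proof}

\section{Detail of Section~\ref{sec:price}}\label{app:price}

\subsection{Upper bound}

The first lemma lets us move factors out of the argument of $\Gamma_k$.

\begin{lemma}\label{lem:regular}
For $\delta>0$ and $\omega\ge1$, we have $\Gamma_k(\delta)\le3\omega\,\Gamma_k(\omega\delta)$.
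\end{lemma}

\begin{proof}
Let $q=k^{m,n}$ attain $\Gamma_k(\delta)$. We may assume that $(m,n)$ is not $\omega\delta$-admissible. Then $m\ge1$ and $\norm q_2\ge\delta$. Let $m'<m$ be the largest index for which $(m',n)$ is $\omega\delta$-admissible. Put $q'=k^{m',n}$ and $q''=k^{m'+1,n}$. Then
\[
\norm q_2\le\norm{q''}_2\le\norm{q'}_2,\qquad\norm{q''}_2<\omega\delta\le\omega\norm q_2.
\]
The entries of $q''$ that precede the segment $q$ are at least $k_m\ge\norm q_2^2/\norm q_1$. Hence
\[
\norm{q''}_1\le\norm q_1+\frac{\norm{q''}_2^2}{k_m}\le2\norm q_1\frac{\norm{q''}_2^2}{\norm q_2^2}.
\]
Since $\norm{q'}_1\le k_{m'}+\norm{q''}_1$ and $k_{m'}\le\norm{q'}_2$,
\[
\frac{\norm{q'}_1}{\norm{q'}_2}\le1+\frac{\norm{q''}_1}{\norm{q''}_2}\le1+2\omega\frac{\norm q_1}{\norm q_2}\le3\omega\frac{\norm q_1}{\norm q_2}.
\]
Using $(m',n)$ in the definition of $\Gamma_k(\omega\delta)$ proves the claim.
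\end{proof}

\begin{lemma}\label{lem:stationary}
If $a_{T,t}=k_{T-t}$ and $h_T\le G$, then $\Lambda_T(\delta)\le4G(1+\log N)\,\Gamma_k(\delta/(2G))$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_k(\delta/(2G))$ and fix $[s:e]\subset[1:T]$. Consider a constraint $(a,[s:\tau])$ in Eq.\eqref{eq:lp}. Let $n=\tau-s+1$ and $q=(a_\tau,\dots,a_s)$. The risk of this pair is at most $2G\norm q_2$. There are two cases.
\begin{itemize}
\item If $a_s>a_\tau/2$, then $\norm q_2/\norm q_1\le2/\sqrt n\le2\norm{k^{0,n}}_2/M_n\le2\Gamma/M_n$.
\item Otherwise, $a\ne\mathbf 1$ and the risk exceeds $\delta$. So $q$ is a segment $k^{m,n}$ with $\norm q_2>\delta/(2G)$, and $\norm q_2/\norm q_1\le\Gamma/M_n$.
\end{itemize}
In both cases the risk is at most $4G\Gamma\norm q_1/M_n$. As $M_i$ is nondecreasing, the payments $p_{s+i-1}=4G\Gamma/M_i$ are feasible. For $1\le i\le e-s+1$ we have $k_{T-s}\le k_{i-1}\le M_i/i$. Therefore $k_{T-s}P_\delta([s:e])\le4G\Gamma\sum_{i\le N}1/i$.
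\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Run Algorithm~\ref{alg:ladder} with $h_1=G$, $\eps=B/(4G\sqrt N)$, and $B/2$ in place of $B$. In Theorem~\ref{thm:ladder}, the last term vanishes and the first two sum to at most $B$. By Lemmas~\ref{lem:stationary} and~\ref{lem:regular}, the third term is at most
\[
CL^6G\norm u\,\Gamma_k\Big(\frac B{CL^6G\norm u}\Big)\le3C^2L^{12}G\norm u\,\Gamma_k\Big(\frac B{G\norm u}\Big).
\]
With this choice of $\eps$, we have $L=O(\log(N(2+G\norm u/B)))$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We use gradients and comparators along one axis, so we may take $d=1$. Rescale so that $G=U=1$, which replaces $B$ by $B/(GU)$. Let $c_0=2^{-13}$. By Lemma~\ref{lem:regular}, it suffices to force regret at least
\begin{equation}\label{eq:target}
\frac{c_0}8\,M_n\frac{\norm q_2}{\norm q_1},\qquad q=(q_0,\dots,q_{n-1})=k^{m,n},
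\end{equation}
for each $(B/c_0)$-admissible pair $(m,n)$.

If $m=0$, use independent uniform signs as gradients. By Khintchine's inequality, $\E\max_{u=\pm1}\reg_n(u)\ge\norm q_2/\sqrt2$. This exceeds Eq.\eqref{eq:target}, because $M_n=\norm q_1$. From now on, assume $B\le c_0\norm q_2$.

\textbf{Step 1: bounded predictions.} We use the constraint reduction of \cite{cut20}. Let $y_t$ be the projection of $x_t$ onto $[-1,1]$. Given $\xi_t\in\{-1,0,1\}$, feed the algorithm $g_t=-\xi_t$ if $\xi_t(x_t-y_t)\le0$, and $g_t=0$ otherwise. In both cases,
\begin{equation}\label{eq:reduction}
\xi_t(u-y_t)\le g_t(x_t-u)\qquad\text{for all }u\in[-1,1].
\end{equation}
In the second case this holds because $y_t=\xi_t$. Note that $y_t$ is a function of $\xi_1,\dots,\xi_{t-1}$.

For any $\tau\le n$, a sequence of signs $\xi_1,\dots,\xi_\tau$ can be followed by $m$ zeros. The guarantee $\reg_{\tau+m}(0)\le B$ and Eq.\eqref{eq:reduction} then show that, for every sequence of signs,
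\begin{equation}\label{eq:safe}
\sum_{t\le\tau}q_{\tau-t}\,\xi_ty_t\ge-B.
\end{equation}

\textbf{Step 2: the predictions are small on average.} Let $\xi_1,\dots,\xi_n$ be independent signs with mean $\mu=c_0\norm q_2/\norm q_1\le c_0$. For fixed $\tau\le n$, consider the sum of martingale differences
\[
Z=\sum_{t\le\tau}q_{\tau-t}(\xi_t-\mu)y_t.
\]
By Eq.\eqref{eq:safe}, $Z\ge-B-\mu\norm q_1\ge-2c_0\norm q_2$. Since $\E Z=0$, it follows that $\E|Z|\le4c_0\norm q_2$.

The Azuma--Hoeffding inequality gives $\Pr(|Z|\ge z)\le2\exp(-z^2/(2\norm q_2^2))$, and hence $\E Z^4\le16\norm q_2^4$. By orthogonality of martingale differences and H\"older's inequality,
\[
(1-\mu^2)\sum_{t\le\tau}q_{\tau-t}^2\,\E y_t^2=\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}\le2^{-6}\norm q_2^2.
\]
Sum this over $\tau\le n$, and let $n_0=\lceil n/2\rceil$. Because $q$ is nonincreasing, each $t\le n_0$ satisfies $\sum_{i=0}^{n-t}q_i^2\ge\norm q_2^2/2$. Using $1-\mu^2\ge1/2$, we obtain $\sum_{t\le n_0}\E y_t^2\le n/16\le n_0/8$. By Cauchy--Schwarz, $\sum_{t\le n_0}\E y_t\le n_0/2$, and so
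\begin{equation}\label{eq:small}
\sum_{t\le n_0}(1-\E y_t)\ge n/4.
\end{equation}

\textbf{Step 3: the regret.} By Eq.\eqref{eq:reduction}, for $T\le n$,
\[
\E\,\reg_T(1)\ge\mu\sum_{t\le T}k_{T-t}(1-\E y_t).
\]
All terms on the right are nonnegative, and $M_{n-t+1}\ge M_n/2$ for $t\le n_0$. Averaging over $T$ and using Eq.\eqref{eq:small},
\[
\frac1n\sum_{T=1}^n\E\,\reg_T(1)\ge\frac\mu n\sum_{t\le n_0}M_{n-t+1}(1-\E y_t)\ge\frac{\mu M_n}8.
\]
The right side equals Eq.\eqref{eq:target}. So some time $T$ and some sequence of signs give at least this regret.
\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
If $k$ is log-convex, then $k_{m+i}/k_i$ is nondecreasing in $i$. The probability vectors $k^{0,n}/M_n$ and $k^{m,n}/\norm{k^{m,n}}_1$ are both nonincreasing, and their difference changes sign at most once, from positive to negative. So the first majorizes the second, and its Euclidean norm is at least as large. Every term in Eq.\eqref{eq:gamma} is therefore at most $\norm{k^{0,n}}_2\le\norm k_2$. Equality holds at $(m,n)=(0,N)$.

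For the window, let $\asymp$ denote equality up to constants depending on $\zeta$. A nonzero segment starts at $m=H-w$ for some $w\in[1:H]$. It has $n'=\min(n,w)$ nonzero entries. All of them are at most $(w/H)^\zeta$, and at least half are at least $(w/(2H))^\zeta$. Hence
\[
\norm{k^{m,n}}_1\asymp(w/H)^\zeta n',\qquad\norm{k^{m,n}}_2\asymp(w/H)^\zeta\sqrt{n'},\qquad M_n\asymp\min(n,H).
\]
Segments with $n<w$ contribute $O(\sqrt H)$ to Eq.\eqref{eq:gamma}.

For $n\ge w$, admissibility does not depend on $n$. The largest contribution is $\asymp H/\sqrt w$, and it is attained at $n=H$. For $\delta=\sqrt H/r$ in the stated range, the smallest admissible $w$ satisfies $(w/H)^\zeta\sqrt w\asymp\delta$, that is, $w\asymp Hr^{-2/(2\zeta+1)}$. Substituting this into $H/\sqrt w$ completes the proof.
\end{proof}

\end{document}
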